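\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\M{\mathbb M}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\title{Bayesian Markowitz portfolios under convex cone constraints:\\ arbitrary priors and the long-run Sharpe ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Markowitz problem with a known, constant and invertible volatility matrix, an unknown constant drift, and positions confined to a closed convex cone. For every such cone and every prior, with no moment condition, we prove that the associated semi-linear partial differential equation (PDE) has a classical solution at positive times, unique among solutions with linearly growing gradient. It gives the efficient frontier and an optimal feedback strategy, which is square integrable on each event where the drift is bounded. We then determine the long-run behaviour of the best Sharpe ratio $Sh_T$. The quantity $T^{-1}\log(1+Sh_T^2)$ converges to an explicit rate $\rho$ that depends on the prior only through its support. With $n$ assets, $\log(1+Sh_T^2)\ge\rho T-\pi\sqrt{n\rho T/2}$ at every horizon, and the order of the correction cannot be improved in general. Without short sales, $1/(1+Sh_T^2)$ converges to the prior probability that no asset has a positive drift. For priors with a continuous and sufficiently decaying density, we identify the next term, of order $T^{-1/2}$.
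\end{abstract}

\section{Introduction}

The criterion of Markowitz (1952) ranks portfolios by the mean and variance of terminal wealth. In continuous time with known coefficients, the efficient portfolios were found by Zhou and Li (2000), and by Li, Zhou and Lim (2002) when short sales are forbidden. They depend on the drift, which is hard to estimate. This has led to Bayesian models, such as that of Karatzas and Zhao (2001), in which the investor learns the drift from prices while she trades.

De Franco, Nicolle and Pham (2019) treated the unconstrained Bayesian Markowitz problem by dynamic programming, for sub-Gaussian priors with positive definite covariance. Their main result, Theorem 4.1, expresses the frontier and the optimal strategy through a risk premium function. It assumes that this function is a smooth solution of a semi-linear PDE. Their sufficient condition for this requires the diffusion matrix of the posterior mean, its inverse and its gradient to be bounded.

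Without constraints the market is complete, and martingale methods are also available; see Xiong and Zhou (2007) and Xiong, Xu and Zheng (2021). In particular, B\"auerle and MacKay (2026, Theorem 3.1) give a closed form for any prior with a finite first moment. Replication is no longer available under constraints. Hu and Zhou (2005) handle cone constraints through Riccati equations when the coefficients are bounded, which excludes a Gaussian prior. Czichowsky and Schweizer (2013) prove existence in a general semimartingale model, within an $L^2$-closure of strategies, and describe the value by the maximal solution of a system of backward equations. Short-sale constraints with unknown coefficients are studied by Zhu and Shi (2019) through filtering in an insurance model, and by Li, Wang and Zhou (2026) through reinforcement learning. On long horizons, B\"auerle and Grether (2017) find the limiting strategy of a Bayesian investor with power utility. To our knowledge, this literature gives neither a classical solution of the constrained problem for a general prior nor the growth of its Sharpe ratio.

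This paper makes three contributions, all for a known, constant and invertible volatility matrix.

First, Theorem \ref{th:main} extends the theorem of De Franco, Nicolle and Pham to every closed convex cone and every prior. The existence of a smooth solution, at positive times, becomes a conclusion. The difficulty is that the Hamiltonian is quadratic and in general neither convex nor concave, while the terminal condition can grow quadratically.

Second, Theorem \ref{th:rate} computes the growth rate of the best Sharpe ratio $Sh_T$:
\[
\lim_{T\to\infty}\frac{\log(1+Sh_T^2)}{T}=\inf_\nu\Big\{|\Pi\,\mathrm{mean}(\nu)|^2+\frac12\,\mathrm{tr}\,\mathrm{Cov}(\nu)\Big\}.
\]
Here $\nu$ ranges over the finitely supported laws on the support of the market price of risk, and $\Pi$ is the projection on the cone of permitted risk exposures. It follows that learning costs at most half of the rate earned by an informed investor at the least favourable drift. The theorem also gives a finite-horizon lower bound whose error term has the optimal order.

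Third, Theorems \ref{th:limit} and \ref{th:long} describe the case where the Sharpe ratio stays bounded, as it does for a non-degenerate Gaussian prior without short sales. We find the limit for every prior and cone. For long-only portfolios and a continuous, decaying prior density, we also find the first correction.

Two limitations should be noted. We require strategies to be square integrable only on the events where the drift is bounded. We prove that the frontier is the same over globally square integrable strategies, but we prove attainment in that smaller class only when there is no constraint or the prior is bounded. Also, the universal constant in Theorem \ref{th:long} is defined by a one-asset problem and is not given in closed form.

Section \ref{sec:model} states the problem and Section \ref{sec:learn} collects the facts about learning. Section \ref{sec:sol} contains the main theorem and examples. Section \ref{sec:impact} studies the Sharpe ratio, and Section \ref{sec:concl} concludes. The remaining proofs are in the appendices.

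\section{Constrained Markowitz problem with a prior on the drift}\label{sec:model}

Let $W$ be an $n$-dimensional Brownian motion, and let $B$ be an independent random vector in $\R^n$ with an arbitrary law. The interest rate is zero and prices follow
\[
dS_t=\mathrm{diag}(S_t)(B\,dt+\sigma\,dW_t),\qquad 0\le t\le T,
\]
where $\sigma$ is known, constant and invertible. Put $\Theta=\sigma^{-1}B$, let $m$ be its law, and set $Y_t=\Theta t+W_t$. The investor observes the augmented filtration $(\F^S_t)$ of $S$, which is also that of $Y$.

Fix a nonempty closed convex cone $C\subset\R^n$. The case $C=\R^n$ is unconstrained, and $C=\R^n_+$ forbids short sales. A strategy is a $C$-valued, $(\F_t^S)$-progressive process $\alpha$ of amounts invested, with wealth
\[
X^\alpha_t=x_0+\int_0^t a_s\cdot dY_s,\qquad a=\sigma^\top\alpha .
\]
It is admissible, written $\alpha\in\A$, if
\[
\E\Big[\one_{\{|\Theta|\le k\}}\int_0^T|\alpha_t|^2dt\Big]<\infty\quad\text{for all }k,\qquad\text{and}\qquad \E[(X_T^\alpha)^2]<\infty .
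\]
Let $\A_2$ consist of the $\alpha\in\A$ with $\E\int_0^T|\alpha_t|^2dt<\infty$, which is the integrability condition of De Franco, Nicolle and Pham. For $\vartheta,\lambda>0$, the Markowitz and mean-variance problems are
\[
U_0(\vartheta)=\sup_{\alpha\in\A}\big\{\E[X_T^\alpha]:\Var(X_T^\alpha)\le\vartheta\big\},\qquad
V_0(\lambda)=\inf_{\alpha\in\A}\big\{\lambda\Var(X^\alpha_T)-\E[X^\alpha_T]\big\}.
\]

The exposure $a$ takes values in the cone $K=\sigma^\top C$. Let $\Pi$ be the Euclidean projection on $K$, and let $K^\circ=\{v: v\cdot u\le0\text{ for all }u\in K\}$. Recall that $\Pi$ is $1$-Lipschitz and positively homogeneous, and that $p=\Pi p+(p-\Pi p)$ is the unique decomposition of $p$ into orthogonal elements of $K$ and $K^\circ$. Moreover,
\begin{equation}\label{eq:proj}
|\Pi p|^2=\max_{u\in K}\,(2u\cdot p-|u|^2),\qquad \nabla|\Pi p|^2=2\Pi p .
\end{equation}

We call $\xi^\alpha=1+x_0-X^\alpha$ the shortfall of $\alpha$. The next reduction is standard; compare Czichowsky and Schweizer (2013, Lemma 2.1). It is proved in Appendix \ref{app:red}.

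\begin{lemma}\label{lem:red}
Suppose that $L=\inf_{\alpha\in\A}\E[(\xi_T^\alpha)^2]$ is positive and attained at $\alpha^\circ$. Then
\[
V_0(\lambda)=-x_0-\frac{1/L-1}{4\lambda},\qquad U_0(\vartheta)=x_0+\sqrt{\vartheta(1/L-1)} .
\]
The strategy $\alpha^\circ/(2\lambda L)$ is optimal for $V_0(\lambda)$ and has expected gain $(1/L-1)/(2\lambda)$. If $L<1$, it is optimal for $U_0(\vartheta)$ when $\lambda=\sqrt{(1/L-1)/(4\vartheta)}$, and each problem has a unique optimal terminal wealth.
\end{lemma}

\section{Bayesian learning}\label{sec:learn}

Define $\Q$ by $d\P/d\Q=\exp(\Theta\cdot Y_T-T|\Theta|^2/2)$. By Girsanov's theorem applied conditionally on $\Theta$, under $\Q$ the process $Y$ is a Brownian motion independent of $\Theta$, and $\Theta$ has law $m$. The density of $\P$ with respect to $\Q$ on $\F_t^S$ is therefore $e^{\phi(t,Y_t)}$, where
\begin{equation}\label{eq:phi}
\phi(t,y)=\log\int e^{\theta\cdot y-t|\theta|^2/2}\,m(d\theta)\le\frac{|y|^2}{2t},\qquad t>0 .
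\end{equation}
The function $\phi$ is smooth, convex in $y$, and solves $\partial_t\phi+\frac12\Delta\phi+\frac12|\nabla\phi|^2=0$. The posterior mean of $B$ is $\sigma\nabla\phi(t,Y_t)$. We write $g=\phi(T,\cdot)$.

Let $\P_\theta$ be the law of $Y$ when $\Theta=\theta$. These laws are mutually equivalent, so a strategy, viewed as a functional of $Y$, makes sense under each of them.

\begin{lemma}\label{lem:adm}
Let $a$ be progressive and $K$-valued with $\int_0^T|a_t|^2dt<\infty$ a.s. Put $\alpha=(\sigma^\top)^{-1}a$ and $\xi=1-\int_0^\cdot a\cdot dY$.
\begin{enumerate}
\item[(i)] If $\alpha\in\A$, then $\xi$ is a $\Q$-martingale, and $\E_\theta[\xi_T^2]\ge e^{-T|\Pi\theta|^2}$ for all $\theta$.
\item[(ii)] If $\xi$ is a $\Q$-martingale, then for all $\theta$,
\[
\E_\theta\int_0^T|a_t|^2dt\le2(1+2T|\theta|^2)e^{T|\theta|^2}\,\E_\theta[\xi_T^2].
\]
If in addition $\E[\xi_T^2]<\infty$, then $\alpha\in\A$.
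\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E_{\theta_0}\int_0^T|a|^2dt<\infty$ for some $\theta_0$. By Cauchy--Schwarz, $\E_v(\int_0^T|a|^2dt)^{1/2}<\infty$ for every $v$. The case $v=0$ gives the martingale property. For $v=\theta-\Pi\theta\in K^\circ$ we get $\E_v[\xi_T]=1-\E_v\int_0^Ta\cdot v\,dt\ge1$. Since $\E_\theta[(d\P_v/d\P_\theta)^2]=e^{T|\Pi\theta|^2}$, Cauchy--Schwarz gives the bound.

(ii) For a stopping time $\tau\le T$, Bayes' rule and Cauchy--Schwarz give $\xi_\tau^2\le e^{T|\theta|^2}\E_\theta[\xi_T^2|\F^S_\tau]$. Under $\P_\theta$, the drift of $\xi^2$ is $|a|^2-2\xi a\cdot\theta\ge\frac12|a|^2-2|\theta|^2\xi^2$. The estimate follows by localizing and taking expectations. Integrating it over $\{|\theta|\le k\}$ gives admissibility.
\end{proof}

\section{Solution to the constrained Bayesian Markowitz problem}\label{sec:sol}

\subsection{Main result}

We use the observation $y$ as state variable. Consider the equation
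\begin{equation}\label{eq:pde}
\partial_th+\tfrac12\Delta h+H(\nabla h)=0,\qquad h(T,\cdot)=g,\qquad\text{where } H(p)=\tfrac12|p|^2-|\Pi p|^2 .
\end{equation}
Let $\mathcal G$ be the class of $h\in C^{1,2}((0,T)\times\R^n)\cap C((0,T]\times\R^n)$ such that $|\nabla h(t,y)|/(1+|y|)$ is bounded on $[\eps,T)\times\R^n$ for each $\eps>0$.

\begin{theorem}\label{th:main}
Let the law of $B$ be arbitrary, and let $C$ be any closed convex cone.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:pde} has a unique solution $h\in\mathcal G$. It is convex in $y$ and satisfies $h\le\phi$. There is a constant $R_T\in[0,\infty)$ such that $h(t,Y_t)\to-R_T$ a.s.\ as $t\downarrow0$.
\item[(ii)] For all $\lambda,\vartheta>0$,
\[
V_0(\lambda)=-x_0-\frac{e^{R_T}-1}{4\lambda},\qquad U_0(\vartheta)=x_0+\sqrt{\vartheta(e^{R_T}-1)} .
\]
The feedback rule
\begin{equation}\label{eq:feedback}
\alpha^{*,\lambda}_t=\Big(x_0-X_t^{\alpha^{*,\lambda}}+\frac{e^{R_T}}{2\lambda}\Big)(\sigma^\top)^{-1}\,\Pi\nabla h(t,Y_t)
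\end{equation}
defines a strategy in $\A$ that is optimal for $V_0(\lambda)$, with expected gain $(e^{R_T}-1)/(2\lambda)$. If $R_T>0$, it is optimal for $U_0(\vartheta)$ when $\lambda=\sqrt{(e^{R_T}-1)/(4\vartheta)}$, and both optimizers are unique $dt\otimes d\P$-a.e. If $R_T=0$, not trading is optimal.
\item[(iii)] The values $U_0$ and $V_0$ are unchanged when $\A$ is replaced by $\A_2$. If $C=\R^n$ or $B$ is bounded, then $\alpha^{*,\lambda}\in\A_2$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section \ref{sec:exist}, and parts (ii) and (iii) in Appendix \ref{app:verif}. Following De Franco, Nicolle and Pham, we call $R_T$ the Bayesian risk premium.

\begin{remark}[Financial interpretation]
The vector $\nabla h$ is the posterior market price of risk $\nabla\phi$, less a hedging term $\nabla(\phi-h)$. The investor projects it on the permitted exposures, and scales the result by the distance between her wealth and a fixed target. The constraint acts both through this projection and through $h$.
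\end{remark}

\subsection{Existence and representation of the Bayesian risk premium}\label{sec:exist}

For a compactly supported probability $\nu$ with mean $\bar\nu$, put
\begin{equation}\label{eq:Lambda}
\Lambda(\nu)=|\Pi\bar\nu|^2+\frac12\int|\theta-\bar\nu|^2\nu(d\theta)=\frac12\int|\theta|^2\nu(d\theta)-H(\bar\nu).
\end{equation}
Let $\Ent$ denote relative entropy. Let $\mathcal N$ be the set of $\F_T^W$-measurable random probabilities $\nu$ on $\R^n$ that are carried by a deterministic ball and satisfy $\E[\Ent(\nu|m)]<\infty$. For $\nu\in\mathcal N$ write $\nu_t=\E[\nu|\F_t^W]$.

\begin{prop}\label{prop:var}
For every prior and every closed convex cone,
\[
R_T=\inf_{\nu\in\mathcal N}J(\nu),\qquad J(\nu)=\E\Big[\Ent(\nu|m)+\int_0^T\Lambda(\nu_t)\,dt-\bar\nu\cdot W_T\Big].
\]
\end{prop}

This representation is our tool for long horizons. It is modelled on the formula of Hopf (1965) for first order equations with convex data. An optimization over martingales of the same type is used by Mourrat (2023) for the Parisi equation, whose Hamiltonian is convex.

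\begin{proof}[Proof of Theorem \ref{th:main}(i) and Proposition \ref{prop:var}]
Constants $c$ may depend on the model and change from line to line. The gradient $\nabla H(p)=p-2\Pi p$ is Lipschitz and has norm $|p|$. Hence $\beta(p,q)=\int_0^1\nabla H(p+r(q-p))\,dr$ is Lipschitz, and
\begin{equation}\label{eq:beta}
\beta(p,q)\cdot(q-p)=H(q)-H(p),\qquad|\beta(p,q)|\le|p|+|q| .
\end{equation}
We use two classical estimates for the heat equation (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968). Bounds on $w$ and on $\partial_tw+\frac12\Delta w$ give a parabolic H\"older bound on $\nabla w$. A further H\"older bound on $\partial_tw+\frac12\Delta w$ gives H\"older bounds on $\partial_tw$ and $D^2w$. Both hold in the interior of a cylinder, and on the whole strip for the Cauchy problem with zero data.

\medskip\noindent\emph{Step 1: comparison.} Let $h_1,h_2\in\mathcal G$ with $h_1\le h_2$ at time $T$. Suppose that the left side of the PDE is nonnegative for $h_1$ and nonpositive for $h_2$. On $[\eps,T)\times\R^n$, the difference $w=h_1-h_2$ grows at most quadratically. It satisfies $\mathcal Lw\ge0$, where
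\[
\mathcal L=\partial_t+\tfrac12\Delta+\beta(\nabla h_2,\nabla h_1)\cdot\nabla .
\]
The drift of $\mathcal L$ grows at most linearly, so $\chi=e^{c(T-t)}(1+|y|^2)^2$ satisfies $\mathcal L\chi<0$ for large $c$. Let $\eta>0$. If $w-\eta\chi$ were positive somewhere, it would attain its maximum over $[\eps,T]\times\R^n$ at a time $t<T$. There we would have $\mathcal L(w-\eta\chi)\le0$, a contradiction. Hence $h_1\le h_2$. In particular, uniqueness holds.

\medskip\noindent\emph{Step 2: truncated priors.} Fix $k_0>0$ with $m(|\theta|\le k_0)>0$. For real $k\ge k_0$, define $\phi_k$ by restricting the integral in \eqref{eq:phi} to $\{|\theta|\le k\}$, and put $g_k=\phi_k(T,\cdot)$. Then $g_k$ is convex, $|\nabla g_k|\le k$, and all its higher derivatives are bounded.

Let $\tilde H$ be $H$ multiplied by a smooth cutoff equal to $1$ on $\{|p|\le k+1\}$, and let $(P_s)$ be the heat semigroup. Since $\|\nabla P_sf\|_\infty\le cs^{-1/2}\|f\|_\infty$, the contraction principle gives a bounded solution, with bounded gradient, of
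\[
w(t)=\int_t^TP_{s-t}\big[\tilde H(\nabla g_k+\nabla w(s))+\tfrac12\Delta g_k\big]ds .
\]
By the two heat estimates, $h_k=g_k+w$ is a classical solution on $[0,T]\times\R^n$ of the PDE with Hamiltonian $\tilde H$, and its Hessian is bounded and H\"older. The gradient of the source term is then bounded and H\"older. Thus $q=\nabla h_k$ is a classical solution of
\[
\partial_tq+\tfrac12\Delta q+(\nabla\tilde H(q)\cdot\nabla)q=0 .
\]
Given $(t,y)$, let
\[
dZ_s^*=\nabla\tilde H(q(s,Z_s^*))\,ds+dW_s,\qquad Z_t^*=y,\qquad p_s^*=q(s,Z_s^*).
\]
Then $p^*$ is a bounded martingale with $p_T^*=\nabla g_k(Z_T^*)$. It follows that $|\nabla h_k|\le k$, so the cutoff is inactive and $h_k$ solves the PDE in \eqref{eq:pde} with terminal value $g_k$. By Step 1, $h_k$ is nondecreasing in $k$, and $h_k\le\phi_k$ because $H(p)\le|p|^2/2$.

\medskip\noindent\emph{Step 3: convexity and representation.} Let $(p_s)_{t\le s\le T}$ be any bounded martingale in the filtration of $W$. Solve the Lipschitz equation
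\[
dZ_s=\beta_s\,ds+dW_s,\qquad Z_t=y,\qquad \beta_s=\beta(p_s,\nabla h_k(s,Z_s)).
\]
By It\^o's formula and \eqref{eq:beta}, the drift of $h_k(s,Z_s)$ is $\beta_s\cdot p_s-H(p_s)$. Also $\E[\beta_s\cdot p_s]=\E[\beta_s\cdot p_T]$. Therefore
\begin{equation}\label{eq:id}
h_k(t,y)=\E\big[g_k(Z_T)-p_T\cdot Z_T\big]+\E\Big[p_T\cdot(y+W_T-W_t)+\int_t^TH(p_s)\,ds\Big].
\end{equation}
For $p=p^*$ we have $Z=Z^*$. Now keep this same martingale $p^*$, start from another point $y'$, and call the solution $Z'$. Subtracting the two instances of \eqref{eq:id} gives
\begin{multline*}
h_k(t,y')-h_k(t,y)-\nabla h_k(t,y)\cdot(y'-y)\\
=\E\big[g_k(Z_T')-g_k(Z^*_T)-\nabla g_k(Z_T^*)\cdot(Z_T'-Z_T^*)\big]\ge0 .
\end{multline*}
So $h_k$ is convex in $y$.

The Gibbs variational principle states that, for a probability $\nu$ carried by $\{|\theta|\le k\}$,
\[
\bar\nu\cdot z-g_k(z)\le\Ent(\nu|m)+\frac T2\int|\theta|^2\nu(d\theta).
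\]
Equality holds for $\nu^z(d\theta)\propto \one_{\{|\theta|\le k\}}e^{\theta\cdot z-T|\theta|^2/2}m(d\theta)$, whose mean is $\nabla g_k(z)$. Take $\nu\in\mathcal N$ carried by this ball, and use \eqref{eq:id} at $(0,0)$ with $p_s=\bar\nu_s$. By \eqref{eq:Lambda} we obtain $-h_k(0,0)\le J(\nu)$, with equality for $\nu=\nu^{Z_T^*}$. Define
\[
R_T=-\lim_{k\to\infty}h_k(0,0).
\]
Then $R_T=\inf_{\mathcal N}J$, and $0\le R_T\le-h_{k_0}(0,0)$.

\medskip\noindent\emph{Step 4: removing the truncation.} Uniformly in $k$,
\begin{equation}\label{eq:bounds}
-c(1+|y|)\le h_{k_0}\le h_k\le\phi\le|y|^2/(2t).
\end{equation}
Convexity on the ball of radius $1+|y|$ around $y$ gives $|\nabla h_k(t,y)|\le c(1+|y|)/t$ for $0<t\le T$. Thus $H(\nabla h_k)$ is locally bounded, uniformly in $k$. By the interior estimates, $h=\lim_kh_k$ is a classical solution on $(0,T)\times\R^n$. It is convex in $y$ and obeys the same bounds. It is continuous at time $T$ because $h_k\le h\le\phi$ and $g_k\uparrow g$. Hence $h\in\mathcal G$.

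\medskip\noindent\emph{Step 5: the initial time.} Put $\eta_t=h(t,Y_t)$ and $q_t=\nabla h(t,Y_t)$. For $t>0$,
\[
d\eta=q\cdot dY-H(q)\,dt,\qquad de^{-2\eta}=e^{-2\eta}\big(-2q\cdot dY+(2|q|^2+2H(q))\,dt\big).
\]
We have $2|q|^2+2H(q)\ge|q|^2$. By Step 4, the stochastic integral in the second equation is a $\Q$-martingale on each $[\eps,T]$. Letting $\eps\downarrow0$,
\[
\E^\Q\int_0^Te^{-2\eta_t}|q_t|^2dt\le\E^\Q[e^{-2g(Y_T)}]<\infty .
\]
The process $e^{\eta_t}$ is dominated by the density martingale $e^{\phi(t,Y_t)}$, so its paths are bounded. Consequently,
\begin{equation}\label{eq:q}
\int_0^T|\nabla h(t,Y_t)|^2dt<\infty\quad\text{a.s.}
\end{equation}
Since $|H(q)|\le|q|^2/2$, the limit $\eta_{0+}$ exists a.s. From $h\ge h_k$ we get $\eta_{0+}\ge-R_T$.

The same computation for $h_k$ gives $e^{-2h_k(0,0)}\le\E^\Q[e^{-2h_k(t,Y_t)}]$. Let $k\to\infty$ and then $t\downarrow0$, using \eqref{eq:bounds} for domination. This gives $e^{2R_T}\le\E^\Q[e^{-2\eta_{0+}}]$, which forces $\eta_{0+}=-R_T$ a.s.
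\end{proof}

\subsection{Examples}

When $B$ is bounded, $h=h_k$ for large $k$. Then $h$ extends continuously to $t=0$, and $R_T=-h(0,0)$. For a known drift $\Theta=\theta$, the solution is $h=g+(T-t)H(\theta)$, and we recover the classical value $R_T=T|\Pi\theta|^2$.

\subsubsection{The unconstrained case}

If $C=\R^n$, then $H(p)=-|p|^2/2$ and $e^{-h_k}$ solves the backward heat equation. Letting $k\to\infty$,
\begin{equation}\label{eq:CH}
e^{-h(t,y)}=\Gamma(t,y):=\E\big[e^{-g(y+W_{T-t})}\big],\qquad e^{R_T}=\Gamma(0,0).
\end{equation}
For priors with a first moment, this is the value given by B\"auerle and MacKay (2026).

Suppose now that the prior is sub-Gaussian with positive definite covariance. Then $y\mapsto b=\sigma\nabla\phi(t,y)$ is a diffeomorphism onto its image for each $t\in[0,T]$. Let $\psi$ be its Jacobian matrix, and define $R(t,b)=\phi(t,y)-h(t,y)\ge0$. The operator $\partial_t+\frac12\Delta+\nabla\phi\cdot\nabla$ annihilates $b$, so the chain rule gives
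\[
-\partial_tR-\tfrac12\mathrm{tr}(\psi\psi^\top D_b^2R)+2(\psi\sigma^{-1}b)\cdot\nabla_bR-\tfrac12|\psi^\top\nabla_bR|^2-|\sigma^{-1}b|^2=0,
\]
with $R(T,\cdot)=0$. This is the PDE of De Franco, Nicolle and Pham, whose smoothness hypothesis therefore always holds. Since $(\sigma^\top)^{-1}\nabla h=(\sigma\sigma^\top)^{-1}b-(\psi\sigma^{-1})^\top\nabla_bR$, their strategy is \eqref{eq:feedback}. Thus Theorem \ref{th:main} contains their theorem.

\subsubsection{Opposite drifts without short sales}\label{sec:pairs}

Let $n=2d$, $\sigma=I$ and $C=\R^n_+$. Fix $s>0$, and let the pairs $(\Theta_{2i-1},\Theta_{2i})$ be independent and uniform on $\{(s,-s),(-s,s)\}$. Then
\[
g(y)=\sum_{i=1}^d\log\cosh\big(s(y_{2i-1}-y_{2i})\big)-ds^2T .
\]
The gradient of $g$ lies in the subspace $\{p:p_{2i}=-p_{2i-1}\text{ for all }i\}$, on which $H$ vanishes. By uniqueness, $h(t,y)=\E[g(y+W_{T-t})]$. From $|x|-\log2\le\log\cosh x\le|x|$ we obtain
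\begin{equation}\label{eq:pairs}
0\le R_T-\big(ds^2T-2ds\sqrt{T/\pi}\big)\le d\log2 .
\end{equation}

\section{Impact of learning on the long-run Sharpe ratio}\label{sec:impact}

By Theorem \ref{th:main}, the slope of the efficient frontier, or best Sharpe ratio, is $Sh_T=\sqrt{e^{R_T}-1}$. We now fix the prior and the cone, and let $T$ vary.

\subsection{Exponential growth}

Define
\[
\rho=\inf\{\Lambda(\nu):\nu\text{ is a finitely supported probability on }\supp m\},\qquad
\rho^I=\inf_{\theta\in\supp m}|\Pi\theta|^2 .
\]
The number $\rho^I$ is the rate of an investor who knows the drift, in the least favourable case.

\begin{theorem}\label{th:rate}
For every prior and every closed convex cone,
\[
\lim_{T\to\infty}\frac{\log(1+Sh_T^2)}T=\rho,\qquad\text{and}\qquad\frac{\rho^I}2\le\rho\le\rho^I .
\]
Moreover, for every $T>0$,
\begin{equation}\label{eq:lower}
\log(1+Sh_T^2)\ge\rho T-\pi\sqrt{n\rho T/2}.
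\end{equation}
\end{theorem}

\begin{proof}
{\bf 1.} We first prove \eqref{eq:lower}. Fix $\nu\in\mathcal N$ and put $p_t=\bar\nu_t$. Let $\M$ be the law of $(\Theta,W)$ under which $W$ has the Wiener law and $\Theta$ has conditional law $\nu$ given $W$. Its relative entropy with respect to the law of $(\Theta,W)$ under $\P$ is $D=\E[\Ent(\nu|m)]$. Set $v(t)=\E^\M|\Theta-p_t|^2$. Each $\nu_t$ is carried by a compact subset of $\supp m$, and can be approximated by finitely supported laws on that set. Hence
\begin{equation}\label{eq:max}
\E[\Lambda(\nu_t)]\ge\max\{\rho,\,v(t)/2\}.
\end{equation}

It remains to bound $\E[\bar\nu\cdot W_T]=\E^\M[\Theta\cdot W_T]$. Take $\delta\in(0,T]$ and $\omega=\pi/(2\delta)$. Integration by parts gives
\[
W_T=\int_0^\delta\cos(\omega t)\,dW_t+\int_0^\delta\omega\sin(\omega t)(W_T-W_t)\,dt .
\]

The first part is controlled by the entropy. Under $\P$, the process $W$ is a Brownian motion in its filtration enlarged by $\Theta$. The variable
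\[
N=\int_0^\delta\cos(\omega t)(\Theta-p_t)\cdot dW_t-\frac12\int_0^\delta\cos^2(\omega t)|\Theta-p_t|^2dt
\]
therefore satisfies $\E[e^N]\le1$. The entropy inequality $\E^\M[N]\le D+\log\E[e^N]$ gives $\E^\M[N]\le D$. The integral of $\cos(\omega t)p_t$ against $dW_t$ depends on $W$ alone, so it has mean zero under $\M$. Thus
\[
\E^\M\Big[\Theta\cdot\int_0^\delta\cos(\omega t)\,dW_t\Big]\le D+\frac12\int_0^\delta\cos^2(\omega t)v(t)\,dt .
\]

For the second part, $\E^\M[p_t\cdot(W_T-W_t)]=0$, so Cauchy--Schwarz gives
\[
\omega\sin(\omega t)\,\E^\M[\Theta\cdot(W_T-W_t)]\le\omega\sin(\omega t)\sqrt{nTv(t)}\le\tfrac12\sin^2(\omega t)v(t)+\tfrac12\omega^2nT .
\]
Adding the two bounds,
\[
\E^\M[\Theta\cdot W_T]\le D+\frac12\int_0^\delta v(t)\,dt+\frac{\pi^2nT}{8\delta}.
\]
In \eqref{eq:max}, use $v(t)/2$ on $[0,\delta]$ and $\rho$ on $[\delta,T]$. Proposition \ref{prop:var} then yields
\[
R_T\ge\rho(T-\delta)-\frac{\pi^2nT}{8\delta}.
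\]
The choice $\delta=\pi\sqrt{nT/(8\rho)}$ gives \eqref{eq:lower}. If $\rho=0$, or if this $\delta$ exceeds $T$, the right side of \eqref{eq:lower} is nonpositive and there is nothing to prove.

{\bf 2.} For a deterministic $\nu\in\mathcal N$ we have $R_T\le\Ent(\nu|m)+T\Lambda(\nu)$. Given a finitely supported law on $\supp m$, replace each atom by the normalized restriction of $m$ to a small ball around it. The resulting law has finite entropy, and $\Lambda$ changes arbitrarily little. Hence $\limsup R_T/T\le\rho$.

{\bf 3.} Dirac masses give $\rho\le\rho^I$. By \eqref{eq:proj} and the Lipschitz property of $\Pi$,
\[
|\Pi\theta|^2\le|\Pi\bar\nu|^2+2\Pi\bar\nu\cdot(\theta-\bar\nu)+|\theta-\bar\nu|^2 .
\]
Integrating against $\nu$ gives $\rho^I\le2\Lambda(\nu)$.
\end{proof}

\begin{remark}[Sharpness]
If $\supp m$ is convex, it contains $\bar\nu$, so $\rho=\rho^I$ and learning costs nothing at the exponential scale. If $C=\R^n$ and $\supp m=\{\theta,-\theta\}$, then $\rho=\rho^I/2$. In Section \ref{sec:pairs}, \eqref{eq:Lambda} gives $\rho=ds^2$, and \eqref{eq:pairs} becomes
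\[
R_T=\rho T-\sqrt{2n\rho T/\pi}+O(n).
\]
So in every even dimension, the correction in \eqref{eq:lower} is optimal up to an absolute factor.
\end{remark}

\subsection{Saturation}

A prior with full support has $\rho=0$. Its Sharpe ratio is then governed by the prior mass on and near $K^\circ$, the set of values of $\Theta$ at which no permitted position has a positive drift.

\begin{theorem}\label{th:limit}
For every prior, every closed convex cone and all $T,\gamma>0$,
\[
\E\big[e^{-T|\Pi\Theta|^2}\big]\le\frac1{1+Sh_T^2}\le(1+\gamma)^n\,\E\Big[\exp\Big(-\frac{\gamma T}{1+2\gamma}|\Pi\Theta|^2\Big)\Big].
\]
Consequently $1/(1+Sh_T^2)\to m(K^\circ)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Appendix \ref{app:verif} shows that $e^{-R_T}=L$. The lower bound therefore follows from Lemma \ref{lem:adm}(i).

For the upper bound we use a potential function argument, of the kind common in online learning. Put $A_t=T/\gamma+T-t$ and $u_t=\Pi Y_t/A_t$. Let $\xi=\mathcal E(-\int u\cdot dY)$, where $\mathcal E$ is the stochastic exponential. This is the shortfall of the $K$-valued exposure $\xi u$. It is a $\Q$-martingale by the Bene\v s criterion, which applies to progressive integrands bounded by $c(1+\sup_{s\le t}|Y_s|)$ (Karatzas and Shreve, 1991, Corollary 3.5.16).

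The mollifications of $|\Pi y|^2/2$ have Laplacian at most $n$, and their gradients converge uniformly to $\Pi y$. Applying It\^o's formula to them, divided by $A_t$, and passing to the limit gives
\[
\frac{|\Pi Y_T|^2}{2A_T}\le\int_0^Tu\cdot dY+\frac12\int_0^T|u|^2dt+\frac n2\log(1+\gamma).
\]
That is, $\xi_T^2\le(1+\gamma)^n\exp(-\gamma|\Pi Y_T|^2/T)$. With $z=\Pi\theta/(1+2\gamma)$, \eqref{eq:proj} gives $|\Pi Y_T|^2\ge2Tz\cdot Y_T-T^2|z|^2$. A Gaussian integral then yields
\begin{equation}\label{eq:free}
\E_\theta[\xi_T^2]\le(1+\gamma)^n\exp\Big(-\frac{\gamma T}{1+2\gamma}|\Pi\theta|^2\Big)\qquad\text{for all }\theta .
\end{equation}
The strategy is admissible by Lemma \ref{lem:adm}(ii), which proves the upper bound. For the limit, let $T\to\infty$ and then $\gamma\downarrow0$.
\end{proof}

For long-only portfolios we can identify the next term. Let $R^{(M)}$ be the risk premium for $n=1$, $\sigma=1$, $C=\R_+$, $T=1$ and the uniform prior on $[-M,M]$. Put $\kappa_M=2Me^{-R^{(M)}}-M$.

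\begin{theorem}\label{th:long}
The numbers $\kappa_M$ are nondecreasing and converge to a constant $\kappa\in[\sqrt\pi/2,\infty)$. Let $C=\R^n_+$, and suppose that $\Theta$ has a continuous density $f$ with $f(\theta)\le c(1+|\theta|)^{-n-1}$. Then, as $T\to\infty$,
\[
\frac1{1+Sh_T^2}=\P(B_i\le0\text{ for all }i)+\frac{\kappa}{\sqrt T}\int_{\partial K^\circ}f\,d\mathcal H^{n-1}+o(T^{-1/2}),
\]
where $\mathcal H^{n-1}$ is surface measure. For $n=1$ the integral means $f(0)$.
\end{theorem}

The proof is in Appendix \ref{app:long}. As an illustration, take $\sigma=I$ and a centred Gaussian prior with covariance $s^2I$. Without short sales,
\[
\frac1{1+Sh_T^2}=2^{-n}\Big(1+\frac{2n\kappa}{s\sqrt{2\pi T}}+o(T^{-1/2})\Big),
\]
so $Sh_T^2\to2^n-1$. Without constraints, \eqref{eq:CH} gives $1+Sh_T^2=(1+s^2T)^n(1+2s^2T)^{-n/2}$, which tends to infinity.

\section{Conclusion}\label{sec:concl}

With constant invertible volatility, the Bayesian Markowitz problem has a feedback solution in $\A$ for every prior and every closed convex cone. The support of the prior and the cone determine the exponential growth rate of the Sharpe ratio, and the prior mass of the polar cone determines its limit. Three questions remain open here: whether the constrained optimizer always lies in $\A_2$, the best constant in \eqref{eq:lower}, and the value of $\kappa$.

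\appendix

\section{Proof of Lemma \ref{lem:red}}\label{app:red}

The gains $G=X_T^\alpha-x_0$, $\alpha\in\A$, form a convex cone in $L^2$. If $\E G>0$, then
\[
L\le\min_{r\ge0}\E[(1-rG)^2]=1-\frac{(\E G)^2}{\E[G^2]} .
\]
Hence every gain satisfies
\begin{equation}\label{eq:sharpe}
\E G\le\sqrt{(1/L-1)\Var G}.
\end{equation}
This bounds $U_0$ from above and $V_0$ from below by the stated values. For the gain $G^\circ$ of $\alpha^\circ$, the minimum over $r$ is attained at $r=1$. So $\E G^\circ=\E[(G^\circ)^2]=1-L$ and $\Var G^\circ=L(1-L)$. The stated multiples of $G^\circ$ therefore attain the bounds. When $L=1$, the zero gain attains both.

If $L<1$, an optimal gain has positive mean and gives equality in \eqref{eq:sharpe}. A positive multiple of it then attains $L$, and equals $G^\circ$ by strict convexity. In each problem exactly one multiple of $G^\circ$ is optimal. \qed

\section{Proof of Theorem \ref{th:main}(ii) and (iii)}\label{app:verif}

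We use the completion of squares familiar from Hu and Zhou (2005). Let $w$ be $h$ or $h_k$, let $q_t=\nabla w(t,Y_t)$, and let $d\xi=-a\cdot dY$. By It\^o's formula, the $\Q$-drift of $\xi_t^2e^{w(t,Y_t)}$ is
\begin{equation}\label{eq:drift}
e^{w}\big(|a|^2-2\xi\,a\cdot q+\xi^2|\Pi q|^2\big).
\end{equation}
By \eqref{eq:proj}, this is nonnegative when $\xi\ge0$ and $a\in K$. It vanishes when $a=\xi\Pi q$.

\medskip\noindent\emph{Step 1: $L\ge e^{-R_T}$.} Let $\alpha\in\A$ have shortfall $\xi$. Stopping at the first zero of $\xi$ preserves admissibility and does not increase $\xi_T^2$, so we may assume $\xi\ge0$. Then $\xi^2e^{h_k}$ is a local $\Q$-submartingale. Since $h_k\le\phi_k$, it is dominated by
\[
\E^\Q\Big[\one_{\{|\Theta|\le k\}}\frac{d\P}{d\Q}\sup_{s\le T}\xi_s^2\,\Big|\,\F_t^S\Big].
\]
This is a uniformly integrable martingale, by admissibility and Doob's inequality under $\P$. Hence
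\[
e^{h_k(0,0)}\le\E^\Q[\xi_T^2e^{g_k(Y_T)}]\le\E[\xi_T^2].
\]
Now let $k\to\infty$.

\medskip\noindent\emph{Step 2: attainment.} Put $u_t=\Pi\nabla h(t,Y_t)$. By \eqref{eq:q}, $\xi=\mathcal E(-\int u\cdot dY)$ is well defined. It is the shortfall of $\alpha^\circ=(\sigma^\top)^{-1}\xi u$. By \eqref{eq:drift} and part (i), $\xi^2e^h$ is a positive local $\Q$-martingale starting from $e^{-R_T}$. Thus
\[
\E[\xi_T^2]=\E^\Q[\xi_T^2e^{g(Y_T)}]\le e^{-R_T}.
\]
The Bene\v s criterion applies to $u\one_{[\eps,T]}$, so $\E^\Q[\xi_T]=\E^\Q[\xi_\eps]$ for all $\eps>0$. Fatou's lemma gives $\E^\Q[\xi_T]\ge1$, so $\xi$ is a $\Q$-martingale. By Lemma \ref{lem:adm}(ii), $\alpha^\circ\in\A$.

Therefore $L=e^{-R_T}$, and Lemma \ref{lem:red} applies. The wealth of $\alpha^\circ/(2\lambda L)$ is $x_0+e^{R_T}(1-\xi)/(2\lambda)$, which gives \eqref{eq:feedback}. Admissible wealth processes are $\Q$-martingales, so terminal wealth determines the strategy. This proves (ii).

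\medskip\noindent\emph{Step 3: approximation in $\A_2$.} Fix $\eps\in(0,T)$ and a grid $\eps=t_0<\dots<t_N=T$. For $s\in[t_j,t_{j+1}]$ put $\zeta_s^j=\xi_s/\xi_{t_j}$. We claim that the mesh can be chosen so that, for every $r$,
\begin{equation}\label{eq:short}
\E\big[(1+|u_s|^2)(\zeta_s^j)^2\,\big|\,\F^S_{t_j}\big]\text{ is bounded on }\{|Y_{t_j}|\le r\},\text{ uniformly in }s .
\end{equation}
Let $D_j=\sup_{t_j\le s\le t_{j+1}}|Y_s-Y_{t_j}|$. Cauchy--Schwarz and the supermartingale property of $\mathcal E(-8\int u\cdot dY)$ give
\[
\E^\Q[(\zeta^j_s)^4|\F^S_{t_j}]\le\E^\Q\Big[\exp\Big(28\int_{t_j}^s|u|^2dt\Big)\Big|\F^S_{t_j}\Big]^{1/2}.
\]
On $\{|Y_{t_j}|\le r\}$, both this exponential and $e^{2\phi(s,Y_s)}(1+|u_s|^2)^2$ are at most $c_{r,\eps}\exp(c_\eps D_j^2)$, with $c_\eps$ independent of $r$ and of the grid. This follows from \eqref{eq:phi} and the gradient bound on $h$. For a small enough mesh, $\E^\Q[\exp(c_\eps D_j^2)]<\infty$. As $e^{-\phi(t_j,Y_{t_j})}$ is bounded on the event, Bayes' rule and Cauchy--Schwarz prove \eqref{eq:short}.

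Set $\tilde\xi=1$ on $[0,t_0]$. On $[t_j,t_{j+1}]$, set $\tilde\xi_s=\tilde\xi_{t_j}\zeta_s^j$ if $|Y_{t_j}|\le r_j$, and $\tilde\xi_s=\tilde\xi_{t_j}$ otherwise. By \eqref{eq:short} and induction, $\E[\tilde\xi_{t_j}^2]<\infty$ for all $j$, and $\tilde\xi$ is the shortfall of a strategy in $\A_2$. Since $\tilde\xi_{t_j}$ depends only on $r_0,\dots,r_{j-1}$, we can choose the radii successively so that
\[
\E\big[\tilde\xi_{t_j}^2\one_{\{|Y_{t_j}|>r_j\}}\big]\le\eps/N .
\]
Let $\ell_t=e^{(h-\phi)(t,Y_t)}$, so that $0<\ell_t\le1$ and $\ell_T=1$. By Step 2 and Bayes' rule, $\E[(\zeta^j_{t_{j+1}})^2\ell_{t_{j+1}}|\F^S_{t_j}]\le\ell_{t_j}$. Hence
\[
\E[\tilde\xi_{t_{j+1}}^2\ell_{t_{j+1}}]\le\E[\tilde\xi_{t_j}^2\ell_{t_j}]+\eps/N,\qquad\text{and so}\qquad\E[\tilde\xi_T^2]\le\E[\ell_\eps]+\eps .
\]
Fatou's lemma in \eqref{eq:phi} gives $\liminf_{\eps\downarrow0}\phi(\eps,Y_\eps)\ge0$. With part (i), this yields $\limsup_{\eps\downarrow0}\E[\ell_\eps]\le L$. So $\A_2$ contains a minimizing sequence for $L$. By the parallelogram law, its terminal shortfalls converge to $\xi_T$ in $L^2$. Means and variances converge, and after scaling we obtain the same $U_0$ and $V_0$ over $\A_2$.

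\medskip\noindent\emph{Step 4: attainment in $\A_2$.} If $B$ is bounded, then $\A=\A_2$. Let instead $C=\R^n$. By \eqref{eq:CH}, $\xi_tu_t=-\nabla\Gamma(t,Y_t)/\Gamma(0,0)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_\theta|\nabla\Gamma(t,Y_t)|^2\le\E\big[(|\nabla g|^2e^{-2g})(t\theta+W_T)\big].
\end{equation}
We claim that
\[
g(t\theta+z)\ge t|\theta|-c(1+|z|),\qquad\theta\in\supp m,\ t\in[0,T],\ z\in\R^n .
\]
For $|\theta|<4$ this follows from \eqref{eq:bounds}. By compactness of the unit sphere, there are finitely many $\theta_i\in\supp m$ with $|\theta_i|\ge4$ such that every $\theta\in\supp m$ with $|\theta|\ge4$ satisfies $\theta\cdot\theta_i\ge\frac12|\theta||\theta_i|$ for some $i$. Then $\theta\cdot\theta'\ge|\theta|$ for all $\theta'$ in the unit ball around $\theta_i$. This ball has positive mass, and restricting the integral in \eqref{eq:phi} to it proves the claim.

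Convexity and \eqref{eq:bounds} give $|\nabla g(y)|\le c(1+|y|)$. Hence the right side of \eqref{eq:jensen} is at most
\[
c\,\E\big[(1+t|\theta|+|W_T|)^2e^{-2t|\theta|+c|W_T|}\big],
\]
which is bounded uniformly in $t$ and $\theta\in\supp m$. Therefore $\alpha^\circ\in\A_2$. \qed

\section{Proof of Theorem \ref{th:long}}\label{app:long}

For an admissible strategy with shortfall $\xi$, call $\E_\theta[\xi_T^2]-\one_{K^\circ}(\theta)$ its excess at $\theta$. By Lemma \ref{lem:adm}(i), the excess is nonnegative. The minimum of its integral against $m$ is $e^{-R_T}-m(K^\circ)$.

\medskip\noindent\emph{Step 1: one asset.} Take $n=1$, $\sigma=1$, $C=\R_+$ and $T=1$. Then $\kappa_M$ is the least Lebesgue integral of the excess over $[-M,M]$. It is thus nondecreasing in $M$, and at least $\int_0^Me^{-s^2}ds$.

To bound it from above, wait until time $1/2$. If $Y_{1/2}>0$, apply the strategy of \eqref{eq:free} with $\gamma=1$ to the remaining increments, and otherwise do not trade. The excess at $s$ is at most $e^{-s^2/4}+2e^{-s^2/6}$. Hence $\sqrt\pi/2\le\kappa<\infty$.

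Let $a^M$ attain $\kappa_M$, and let $\xi^M$ be its shortfall. For $M\ge k$ we have $\int_{-k}^k\E_s[(\xi_1^M)^2]ds\le k+\kappa$. By Lemma \ref{lem:adm}, these $a^M$ are bounded in the Hilbert space of progressive processes with squared norm $\int_{-k}^k\E_s\int_0^1a_t^2\,dt\,ds$. A diagonal subsequence converges weakly in all these nested spaces to one process $a\ge0$. On the $k$-th space, the map $a\mapsto\int_{-k}^k\E_s[\xi_1^2]ds$ is convex and continuous, hence weakly lower semicontinuous. The excess $r(s)$ of $a$ therefore satisfies
\begin{equation}\label{eq:r}
r\ge0,\qquad\int_\R r(s)\,ds\le\kappa .
\end{equation}
Its shortfall is a $\Q$-martingale by Lemma \ref{lem:adm}(i).

\medskip\noindent\emph{Step 2: upper bound.} Return to $n$ assets, and let $e_i$ be the $i$-th row of $\sigma$, normalized to unit length. These vectors are linearly independent and generate $K$. Thus $K^\circ=\{\theta:e_i\cdot\theta\le0\text{ for all }i\}$, and $m(K^\circ)=\P(B_i\le0\text{ for all }i)$. The facets of $K^\circ$ are $F_i=K^\circ\cap e_i^\perp$.

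Fix $\eps\in(0,1)$ and put $T'=(1-\eps)T$. Wait until time $\eps T$, and choose an index $\iota$ maximizing $e_i\cdot Y_{\eps T}$. Then trade only asset $\iota$, applying the strategy of Step 1, rescaled to the horizon $T'$, to the increments of $e_\iota\cdot Y$. The shortfall is a $\Q$-martingale, and its excess at $\theta$ is
\begin{equation}\label{eq:excess}
\sum_i\P_\theta(\iota=i)\Big(\one_{\{e_i\cdot\theta\le0<\max_je_j\cdot\theta\}}+r\big(\sqrt{T'}\,e_i\cdot\theta\big)\Big).
\end{equation}
When $e_j\cdot\theta\ge e_i\cdot\theta$, a Gaussian tail bound gives
\begin{equation}\label{eq:tail}
\P_\theta(\iota=i)\le\exp\big(-\eps T((e_j-e_i)\cdot\theta)^2/8\big).
\end{equation}
For $i\ne j$, the pair $(e_i\cdot\Theta,e_j\cdot\Theta)$ has a bounded density. The indicator terms in \eqref{eq:excess} therefore integrate against $m$ to $O(1/(\eps T))$. The integral of the $i$-th remaining term is $1/\sqrt{T'}$ times
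\[
\int_{e_i^\perp}\int_\R\P_{z+se_i/\sqrt{T'}}(\iota=i)\,r(s)\,f\big(z+se_i/\sqrt{T'}\big)\,ds\,dz .
\]
The integrand is dominated by $c\,r(s)(1+|z|)^{-n-1}$. In particular, the strategy is admissible by Lemma \ref{lem:adm}(ii). By \eqref{eq:tail}, the probability tends to zero when $z\notin F_i$. The reverse Fatou lemma and \eqref{eq:r} give
\[
\limsup_{T\to\infty}\sqrt T\big(e^{-R_T}-m(K^\circ)\big)\le\frac\kappa{\sqrt{1-\eps}}\sum_i\int_{F_i}f\,d\mathcal H^{n-1}.
\]
Now let $\eps\downarrow0$.

\medskip\noindent\emph{Step 3: lower bound.} Fix $M$, and compact subsets $F_i'$ of the relative interiors of the facets. For $z\in F_i'$, let $I_z=\{z+se_i:|s|\le M/\sqrt T\}$. For large $T$, all these segments are disjoint and their halves $s\le0$ lie in $K^\circ$. On $I_z$ we then have
\[
\Pi(z+se_i)=s^+e_i,\qquad H(z+se_i)=\tfrac12|z|^2+\tfrac12s^2-(s^+)^2 .
\]
Let $h^1$ solve the one-asset long-only equation with horizon $T$ and the uniform prior on $[-M/\sqrt T,M/\sqrt T]$. Its derivative in $y$ is bounded by $M/\sqrt T$, by Step 2 of Section \ref{sec:exist}. Hence
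\[
z\cdot y-t|z|^2/2+h^1(t,e_i\cdot y)
\]
solves \eqref{eq:pde} for the uniform prior on $I_z$. By uniqueness, the two problems have the same risk premium. By Brownian scaling, any strategy admissible for the uniform prior on $I_z$ has an excess whose integral along $I_z$ is at least $\kappa_M/\sqrt T$.

By Fubini's theorem, the optimizer $\alpha^\circ$ for $m$ is admissible for this prior for almost every $z$ with $\min_{I_z}f>0$. Its excess is nonnegative everywhere, so
\[
e^{-R_T}-m(K^\circ)\ge\frac{\kappa_M}{\sqrt T}\sum_i\int_{F_i'}\Big(\min_{I_z}f\Big)\,\mathcal H^{n-1}(dz).
\]
Multiply by $\sqrt T$ and let $T\to\infty$. Then let the $F_i'$ exhaust the relative interiors of the facets, and let $M\to\infty$. \qed

\begin{thebibliography}{99}
\bibitem{BG} B\"auerle, N. and S. Grether (2017). Extremal behavior of long-term investors with power utility. arXiv:1703.04423.
\bibitem{BM} B\"auerle, N. and A. MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.
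\bibitem{CS} Czichowsky, C. and M. Schweizer (2013). Cone-constrained continuous-time Markowitz problems. \emph{Annals of Applied Probability} 23. arXiv:1206.0243.
\bibitem{DNP} De Franco, C., J. Nicolle and H. Pham (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{International Journal of Theoretical and Applied Finance} 22. arXiv:1811.06893.
\bibitem{Ho} Hopf, E. (1965). Generalized solutions of non-linear equations of first order. \emph{Journal of Mathematics and Mechanics} 14.
\bibitem{HZ} Hu, Y. and X. Y. Zhou (2005). Constrained stochastic LQ control with random coefficients, and application to portfolio selection. \emph{SIAM Journal on Control and Optimization} 44.
\bibitem{KS} Karatzas, I. and S. Shreve (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\bibitem{KZ} Karatzas, I. and X. Zhao (2001). Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}. Cambridge University Press.
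\bibitem{LSU} Ladyzhenskaya, O., V. Solonnikov and N. Ural'tseva (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.
\bibitem{LWZ} Li, X., Y. Wang and X. Y. Zhou (2026). Dynamic mean-variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625.
\bibitem{LZL} Li, X., X. Y. Zhou and A. Lim (2002). Dynamic mean-variance portfolio selection with no-shorting constraints. \emph{SIAM Journal on Control and Optimization} 40.
\bibitem{Ma} Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7.
\bibitem{Mo} Mourrat, J.-C. (2023). Un-inverting the Parisi formula. arXiv:2308.10715.
\bibitem{XXZ} Xiong, J., Z. Q. Xu and J. Zheng (2021). Mean-variance portfolio selection under partial information with drift uncertainty. \emph{Quantitative Finance} 21. arXiv:1901.03030.
\bibitem{XZ} Xiong, J. and X. Y. Zhou (2007). Mean-variance portfolio selection under partial information. \emph{SIAM Journal on Control and Optimization} 46.
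\bibitem{ZL} Zhou, X. Y. and D. Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Applied Mathematics and Optimization} 42.
\bibitem{ZS} Zhu, S. and J. Shi (2019). Optimal reinsurance and investment strategies under mean-variance criteria: partial and full information. arXiv:1906.08410.
\end{thebibliography}

\end{document}
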